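# Incentives, Contexts and Corruptions at Once: Ex-Post Truthful Auctions with Square-Root Regret in Adversarial Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A pay-per-click auction that learns must cope with strategic bids, user contexts, and manipulated clicks. The previous mechanism for this combination is only approximately truthful and has regret of order $T^{2/3}$ over $T$ rounds. We show that neither loss is necessary. For $K$ advertisers and an arbitrary class of $m$ experts, we give a mechanism with welfare regret $\tilde O\big(K^{3/2}\sqrt{T(K+\log m)}\big)$ when every context and every click is chosen by an adversary. Truthful bidding is a dominant strategy for every fixed sequence of contexts and clicks, in expectation over the mechanism's own coins. For fixed $K$, the regret matches the lower bound for algorithms without incentive constraints, up to a power of $\log T$. The underlying allocation rule is monotone in every round and for every random seed.

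## 1 Introduction

In a pay-per-click auction, the platform repeatedly chooses one of $K$ ads to display. Each advertiser privately knows her value for a click, and the platform learns about clicks only through the ads it displays. A bid therefore affects both the current allocation and the data behind all later allocations.

Without contexts, the price of incentives is well understood. Deterministic truthful mechanisms suffer regret $\Omega(T^{2/3})$ under mild conditions [7, 12]. Babaioff, Kleinberg and Slivkins [6] showed that randomized payments make any monotone allocation rule truthful, and they obtained regret $\tilde O(\sqrt{KT})$ for stochastic clicks. Slivkins [21] asked whether the same is possible for adversarial clicks. Hu and Simchi-Levi [15] recently proved that it is, with regret $O(\sqrt{KT\log 2K})$ against the best fixed ad.

Platforms choose ads according to the user, so the natural benchmark is the best of $m$ *experts*, each mapping contexts to ads. This changes the incentive problem. One bid enters the reward of many experts, and an expert that favored an advertiser on past users may disfavor her on future ones. Xu, Kumar and Abernethy [22] asked whether incentives, contexts and click corruptions can be handled together. For i.i.d. contexts and $C$ corrupted rounds, their $\epsilon$-greedy mechanism has regret
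$$\tilde O\big(K^{4/3}T^{2/3}+K^{2/3}T^{1/3}/\alpha^2+C/\alpha+KC\big).$$
It requires that advertisers cannot see the contexts and that they ignore gains below $\alpha$ per round. Without incentives, regret $O(\sqrt{KT\log m})$ is attainable on arbitrary data [5].

We close the gap in $T$ and remove these assumptions. Our main result (Theorem 10) is a mechanism that is exactly truthful on every sequence of contexts and clicks and has regret
$$O\Big(K^{3/2}\sqrt{T(\log m+K\log T)}\;\log^3T\Big)$$
against the best expert in hindsight, even if all the data are adversarial. In the model of [22], corruption adds only $C$ to this bound. Up to logarithms, our bound improves on theirs whenever theirs is below $T$.

Our allocation rule also has a stronger form of monotonicity than that of [15], which concerns expected cumulative clicks. For every fixed seed, an advertiser who raises her bid keeps every impression she had. To our knowledge, no rule with this property and $\tilde O(\sqrt T)$ adversarial regret was known even without contexts.

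The difficulty is that $\sqrt T$ regret forces the mechanism to collect data that depend on the bids. We define a *reference process* that never looks at the submitted bids. In each round it produces a click forecast for every possible bid profile. The forecast varies so slowly with the profile that ranking ads by bid times forecast is monotone. No mechanism can run this whole process, because it uses clicks on ads that were not displayed. However, the part relevant to one bid profile needs frequent samples only of ads that nearly win at that profile. These samples are cheap, so the mechanism can reproduce that part exactly.

**Other related work:** Truthful contextual mechanisms have been studied under structural assumptions on the click-through rates, such as linearity [2, 13]. For procurement with finitely many contexts, Chen, Feng and Zhao [11] obtain exact truthfulness at rate $T^{2/3}$ and approximate truthfulness at rate $\sqrt T$. Zhang and Luo [23] study revenue in contextual auctions, taking the bids as given. The corruption model is due to [17] and was combined with incentives in [1].

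We borrow several tools. Our payments are those of [6], whose NewCB rule already keeps the statistics of still-relevant arms independent of the bids. Our basic forecaster adapts the use of Blackwell's approachability [8] to serve many decision makers at once [18, 20], as in omniprediction [14, 19], and it uses the multiplicative update of [10]. Calibrated forecasts were used in mechanism design in [9]. Levels of increasing precision with separate samples appear in [4]. Gluing Lipschitz maps over random partitions is a standard method in metric geometry [16]. Our contribution is the layered construction of Section 3.2 and its analysis.

## 2 Preliminaries

There are $K\ge2$ agents (arms), $T\ge2$ rounds, and a class $\mathcal H$ of $m$ experts $h:\mathcal X\to[K]$. Agent $a$ has a private value $\mu(a)\in[0,1]$ per click. Her utility is the value of her clicks minus her payments. She submits a bid $b(a)\in[0,1]$ at the start. If bids may be resubmitted in each round, as in [22], our main mechanism reads only the first.

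In round $t$ the environment fixes a context $x^t$ and a click vector $c^t\in\{0,1\}^K$. The mechanism sees the recommendations $h(x^t)$, displays an arm $a^t$, and observes only $c^t(a^t)$. The sequence $(x^t,c^t)_{t\le T}$ is the *realization*. The mechanism's internal randomness is its *seed*.

**Objective.** Under truthful bids, the regret is
$$\mathrm{Reg}(T)=\mathbb E\Big[\max_{h\in\mathcal H}\sum_{t=1}^T\mu(h(x^t))\,c^t(h(x^t))-\sum_{t=1}^T\mu(a^t)\,c^t(a^t)\Big].$$
Our regret bounds hold against an *adaptive* adversary. It may choose $(x^t,c^t)$ using everything that happened before round $t$, but it does not see the coins of round $t$ or later.

**Incentives.** As in [6, 7, 15], a deviation is evaluated with the realization held fixed. Section 4.2 shows why.

**Definition 1 (Truthful mechanism).** A mechanism is *ex-post truthful* if, for every realization and all bids of the other agents, each agent maximizes her expected utility by bidding her value. The expectation is over the seed only. The mechanism is *universally truthful* if this holds for every seed.

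In particular, an agent gains nothing by lying even if she knows all contexts and clicks in advance.

**Definition 2 (Pointwise monotone rule).** An allocation rule is *pointwise monotone* if, for every realization, seed and round, an agent displayed in that round is still displayed in it when she alone raises her bid.

**Lemma 1 (Babaioff, Kleinberg and Slivkins [6]).** *Take a pointwise monotone rule with regret at most $R\geq0$ against every adversary, and let $\delta\in(0,1)$. Independently for each agent, set $\chi(a)=1$ with probability $1-\delta$. Otherwise set $\chi(a)=U^{1/(1-\delta)}$ with $U$ uniform on $(0,1)$. Run the rule on the bids $\chi(a)b(a)$. Charge agent $a$ the price $b(a)$ per click if $\chi(a)=1$, and $b(a)(1-1/\delta)$ per click otherwise.*

*This mechanism is ex-post truthful, never gives a truthful agent negative utility, and has regret at most $R+K\delta T$.*

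**Notation.** The norm $\|\cdot\|$ is the maximum norm, and $\mathbf 1_a$ is the $a$-th unit vector. Ties between arms go to the smallest index. We represent both bids and forecasts by their logarithms, on the grid
$$Y=\{\ln(j/T):j=1,\dots,T\}^K .$$
For $u\in[0,1]^K$, define $\langle u\rangle\in Y$ by $\langle u\rangle(a)=\ln\big(\max\{1,\lceil Tu(a)\rceil\}/T\big)$. Then
$$u(a)\le e^{\langle u\rangle(a)}\le u(a)+1/T.\tag{1}$$

## 3 Contextual bandit mechanisms

Our mechanisms use the experts only to audit click forecasts. A forecast $y\in Y$ predicts that arm $a$ is clicked with probability $e^{y(a)}$. We need forecasts whose comparisons between arms are correct on aggregate.

**Definition 3 (Comparison and test).** Fix $\epsilon\in(0,1]$. A *comparison* is a tuple $(g,\alpha,a,\alpha')$ with $g,a\in[K]$ and $\alpha,\alpha'\in[0,3]$. Its *error* on a click vector $c$ is $\alpha c(g)-\alpha'c(a)$. A forecast $y$ *supports* it with margin $\epsilon$ if
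$$\alpha e^{y(g)}\le e^{-\epsilon}\alpha'e^{y(a)}.$$
In each round, a *test* assigns to every $y\in Y$ a comparison that $y$ supports.

**The forecaster.** A forecaster has a margin $\epsilon$, a sampling rate $\gamma\in(0,1]$, and a finite set of tests. Test $j$ has a weight $w_j$, initially $1$. If it assigns $(g,\alpha,a,\alpha')$ to $y$ in the current round, write
$$Z_j(y,c)=(1+\epsilon/3)\,\alpha c(g)-(1-\epsilon/3)\,\alpha'c(a).$$
Put $\eta=\epsilon\gamma/(36K)$. In round $t$ the forecaster takes two steps.

1. It selects, by a fixed rule, a distribution $q$ on $Y$ that minimizes $\max_{c\in[0,1]^K}\mathbb E_{y\sim q}\sum_jw_jZ_j(y,c)$. It draws $y^t\sim q$ with fresh randomness.
2. Independently of everything so far, with probability $\gamma$ it receives the sample $c^t(I^t)$ for a uniformly random arm $I^t$, and sets $\hat c^t=(K/\gamma)\,c^t(I^t)\mathbf 1_{I^t}$. Otherwise $\hat c^t=0$. It multiplies each $w_j$ by $1+\eta Z_j(y^t,\hat c^t)$.

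**Lemma 2.** *Suppose there are between $1$ and $n$ tests. Suppose that $c^t$ and the tests' assignments in round $t$ are fixed, possibly adaptively, before $y^t$ is drawn. Let $\mathrm{Err}_j$ be the sum over $t$ of the error on $c^t$ of the comparison that test $j$ assigns to $y^t$. Then*
$$\mathbb E\Big[\max_j\mathrm{Err}_j\Big]\le\frac{36K(2\ln n+1)}{\epsilon\gamma}.$$

The bound does not grow with $T$, because the margin absorbs the sampling noise.

### 3.1 Warm up: one forecaster for all bids

Run one forecaster with $\gamma=\epsilon$ and one test for each $(h,\beta)\in\mathcal H\times Y$. This test assigns to $y$ the comparison $(g,e^{\beta(g)-\epsilon},a,e^{\beta(a)})$, where $g=h(x^t)$ and $a$ maximizes $\beta(a)+y(a)$.

When the forecaster asks for a sample, display $I^t$ for free. Otherwise display the arm maximizing $\langle b\rangle(a)+y^t(a)$. Her price per click is the infimum of the bids with which she would have won the round.

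**Theorem 3.** *For a suitable $\epsilon$, this mechanism has regret $O\big(T^{2/3}(K\log m+K^2\log T)^{1/3}\big)$. It is universally truthful. This remains true if it uses fresh bids in every round, for every fixed sequence of the other agents' bids.*

Thus exact truthfulness at rate $T^{2/3}$ needs neither hidden nor stochastic contexts. The rate is $T^{2/3}$ because each sample may cost a constant amount of welfare.

### 3.2 The layered mechanism

We now use forecasters at levels $\ell=0,\dots,L$. Higher levels have smaller margins and sample more often. Each of their forecasters serves only a small set of bid profiles.

**Parameters.** Let
$$N=\lceil\log_2T\rceil,\quad M=512K^2N^3,\quad n=2m(1+KN)T^K,\quad \Lambda=2\ln n+1,\quad \gamma_0=\sqrt{KNM\Lambda/T}.$$
If $\gamma_0>1/32$, the rule always displays arm 1. Otherwise, let $L\ge1$ be the largest integer with $16^L\gamma_0\le1/2$. Since $\gamma_0\ge T^{-1/2}$, we have $L\le N/8$. Level $\ell$ has sampling rate, margin, boost and cell size
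$$\gamma_\ell=16^\ell\gamma_0,\qquad \epsilon_\ell=16^{-\ell}/M,\qquad W_\ell=16^{1-\ell},\qquad s_\ell=16^{-\ell}/N.$$
Note that $\sum_{\ell=0}^L\gamma_\ell<1$. We work on the finite set of log-bid profiles
$$B=Y\cup\{\beta+W_\ell\mathbf 1_a:\ \beta\in Y,\ 1\le\ell\le L,\ a\in[K]\}.$$
Every $\beta\in B$ satisfies $e^{\beta(a)}\le3$ for all $a$, and $2m|B|\le n$.

**Layers and cells.** Level $0$ consists of layer $0$, whose only *cell* is $B$. Level $\ell\ge1$ consists of the layers $k=(\ell-1)N+1,\dots,\ell N$. There are $LN+1\le N^2$ layers in all.

For each layer $k$ of level $\ell\ge1$, draw an independent uniform shift $u_k\in[0,s_\ell)$ before the first round. Partition $\mathbb R^K$ into the cubes $\prod_a[u_k+j_as_\ell,\ u_k+(j_a+1)s_\ell)$ with $j\in\mathbb Z^K$. The cells of layer $k$ are the nonempty intersections of these cubes with $B$. Let $D_k(\beta)$ be the distance from $\beta$ to the boundary of its cube, and define the *step size*
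$$\tau_k(\beta)=\frac1{4KN^2}\min\Big\{D_k(\beta),\ \frac{s_\ell}{4K}\Big\}\ \in[0,\,2\epsilon_{\ell-1}].$$

Call $\beta$ *deep* in layer $k$ if $D_k(\beta)\ge s_\ell/(4K)$, in which case $\tau_k(\beta)=2\epsilon_{\ell-1}$. Every point counts as deep in layer $0$. Call $\beta$ *good* if it is deep in some layer of every level.

By a union bound over coordinates, a fixed point fails to be deep in a given layer with probability at most $1/2$. Hence
$$\Pr[\beta\text{ is not good}]\le L2^{-N}\le L/T.\tag{2}$$

**Scores.** Each cell of level $\ell$ has its own forecaster, with margin $\epsilon_\ell$ and rate $\gamma_\ell$. Fix a round and drop the index $t$. Let $y_k(\beta)$ be the forecast of the layer-$k$ cell containing $\beta$, and let $z_k(\beta)=\beta+y_k(\beta)$. Layer $k$ moves the scores of the previous layer toward $z_k$, using the map $F_\tau:\mathbb R^K\to\mathbb R^K$ given by
$$F_\tau(d)(a)=\max_{S\subseteq[K]:\ a\in S}\Big\{\min_{i\in S}d(i)+\tau|S|\Big\}.$$

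**Lemma 4.** *For $\tau,\tau'\ge0$ and $d,d'\in\mathbb R^K$:*

*(a) $F_\tau(d)-d\in[0,K\tau]^K$.*

*(b) $\|F_\tau(d)-F_{\tau'}(d')\|\le\|d-d'\|+K|\tau-\tau'|$.*

*(c) If $F_\tau(d)(a)>F_\tau(d)(g)$, then $F_\tau(d)(a)-F_\tau(d)(g)\le d(a)-d(g)-\tau$.*

The *score vectors* at $\beta$ are
$$\sigma_0(\beta)=z_0(\beta),\qquad \sigma_k(\beta)=z_k(\beta)+F_{\tau_k(\beta)}\big(\sigma_{k-1}(\beta)-z_k(\beta)\big).$$
Let $\mathrm{top}_k(\beta)$ be the arm with the highest score in $\sigma_k(\beta)$. Let $\mathrm{gap}_k(\beta,a)\ge0$ be the highest score minus the score of $a$.

Neighboring cells may issue unrelated forecasts. The step size vanishes at cell boundaries, so the scores are nevertheless regular.

**Lemma 5.** *Whatever the forecasts are, the map $\pi_k(\beta)=\sigma_k(\beta)-\beta$ is $\frac14$-Lipschitz on $B$ for every $k$. Consequently, moving within $B$ from $\beta$ to $\beta+\Delta\mathbf 1_a$, with $\Delta>0$, raises the score of $a$ relative to every other arm by at least $\Delta/2$.*

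**Proxies and tests.** A high level cannot afford to sample an expert's recommendation when its score is far from the top. We therefore replace that recommendation by the top arm, and test that the replacement is harmless.

Fix a good $\beta$ and an expert $h$. Define a *tolerance* $\kappa_k$ for each layer $k$ of level $\ell$: it equals $\epsilon_\ell$ if $\beta$ is deep in layer $k$, and $\kappa_{k-1}$ otherwise. Since $\beta$ is good,
$$\kappa_{k-1},\ \kappa_k\in\{\epsilon_{\ell-1},\epsilon_\ell\}\quad\text{for every layer $k$ of level $\ell\ge1$.}\tag{3}$$
Starting from $g_{-1}=h(x^t)$, define the *proxy* $g_k$ and the arm $f_k$ by
$$g_k=\begin{cases}g_{k-1}&\text{if }\mathrm{gap}_k(\beta,g_{k-1})\le\kappa_k,\\ \mathrm{top}_k(\beta)&\text{otherwise,}\end{cases}
\qquad
f_k=\begin{cases}g_{k-1}&\text{if $\beta$ is deep in layer }k,\\ \mathrm{top}_{k-1}(\beta)&\text{otherwise.}\end{cases}$$
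Thus $\mathrm{gap}_k(\beta,g_k)\le\kappa_k$ always holds.

The forecaster of a cell in layer $k$ of level $\ell$ has two tests for each $h\in\mathcal H$ and each good $\beta$ in the cell. Once the earlier layers have drawn their forecasts, each candidate forecast $y$ determines $a=\mathrm{top}_k(\beta)$ and $g_k$. The tests assign the following comparisons to $y$.

- The *proxy test* assigns $(g_{k-1},e^{\beta(g_{k-1})},a,e^{\beta(a)})$ if $g_k\ne g_{k-1}$, and $(a,0,a,0)$ otherwise.
- The *leader test* assigns $(f_k,e^{\beta(f_k)-\epsilon_\ell},a,e^{\beta(a)})$.

A cell without good points always issues the forecast $0$.

**Lemma 6.** *Every candidate $y\in Y$ supports both of its comparisons with margin $\epsilon_\ell$.*

**The reference process.** In round $t$, all forecasters draw their forecasts in order of layers. Then a uniform arm $I^t$ and an index $J^t\in\{0,\dots,L+1\}$ are drawn independently, with $\Pr[J^t=\ell]=\gamma_\ell$ for $\ell\le L$. If $J^t\le L$, all forecasters of level $J^t$ receive the sample $c^t(I^t)$.

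The seed consists of the shifts, the pairs $(J^t,I^t)$, and one uniform variable per cell and round for drawing the forecast. The reference process is a function of the realization and the seed alone.

**The allocation rule.** Given bids $b$, let $\beta^*=\langle b\rangle$. A cell in layer $k$ of level $\ell\ge1$ is *active* if it contains a point within distance
$$r_k=16^{-\ell}+(\ell N-k)s_\ell$$
of $\beta^*$. The cell of layer $0$ is always active.

> **Algorithm 1: Layered allocation rule**
>
> Draw the shifts. For $t=1,\dots,T$:
>
> 1. Receive the experts' recommendations.
> 2. For $k=0,\dots,LN$ and each active cell of layer $k$, form its tests, draw its forecast, and compute the scores and proxies at its points.
> 3. Draw $(J^t,I^t)$ and display
> $$a^t=\begin{cases}I^t&\text{if }J^t=0,\\ \mathrm{top}^t_{(\ell-1)N}(\beta^*+W_\ell\mathbf 1_{I^t})&\text{if }J^t=\ell\in\{1,\dots,L\},\\ \mathrm{top}^t_{LN}(\beta^*)&\text{if }J^t=L+1.\end{cases}$$
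> 4. If $J^t\le L$ and $a^t=I^t$, give the sample $c^t(I^t)$ to the active forecasters of level $J^t$. Leave all other weights unchanged.

Level $\ell$ thus explores by boosting one random log-bid by $W_\ell$ and running the auction of level $\ell-1$. If the boosted arm still loses, no active forecaster of level $\ell$ needs its click. This is the idea behind the next lemma.

**Lemma 7.** *For every realization, seed and bid profile, Algorithm 1 is well defined. Every active forecaster has the same weights and forecasts in it as in the reference process.*

The algorithm therefore evaluates score maps that do not depend on the bids, and Lemma 5 applies to those maps.

**Theorem 8.** *Algorithm 1 is pointwise monotone.*

## 4 Robustness Against Data Corruption

### 4.1 Regret under arbitrary contexts and clicks

For $\beta\in B$, let $v^t_\beta(a)=e^{\beta(a)}c^t(a)$ be the reported welfare of arm $a$ in round $t$. We first show that the auction at the end of each level competes with every expert.

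**Lemma 9.** *Condition on the shifts. For every good $\beta$ and every $0\le\ell\le L$,*
$$\mathbb E\Big[\max_{h\in\mathcal H}\sum_{t=1}^T\Big(v^t_\beta(h(x^t))-v^t_\beta\big(\mathrm{top}^t_{\ell N}(\beta)\big)\Big)\Big]\le36N\gamma_0T+16^{-\ell}T.$$

The proof passes from the expert to the top arm through one test per layer. All layers have the same error bound, because $\epsilon_\ell\gamma_\ell$ does not depend on $\ell$. Likewise, all levels have the same exploration cost, because $\gamma_\ell W_\ell$ does not depend on $\ell$. Our choice of $\gamma_0$ balances the two.

**Theorem 10 (Main theorem).** *For every class of $m$ experts, combine Algorithm 1 with the payments of Lemma 1, using $\delta=T^{-1/2}$. The resulting mechanism is ex-post truthful and never gives a truthful agent negative utility. For every value profile and every adaptive adversary,*
$$\mathrm{Reg}(T)\le56N\gamma_0T+K\sqrt T=O\Big(K^{3/2}\sqrt{T(\log m+K\log T)}\;\log^3T\Big).$$

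For $m\ge K$ and large $T$, even algorithms without incentive constraints have worst-case regret $\Omega(\sqrt{KT\log m/\log K})$ [3]. For fixed $K$, Theorem 10 is therefore optimal in both $T$ and $m$ up to a power of $\log T$.

In the model of [22], contexts are i.i.d. and arm $a$ is clicked with probability $\rho(a,x)$. An adversary overwrites the clicks in at most $C$ rounds.

**Corollary 11.** *In this model, without knowing $C$, the mechanism satisfies*
$$T\max_{h\in\mathcal H}\mathbb E_x\big[\mu(h(x))\rho(h(x),x)\big]-\mathbb E\sum_{t=1}^T\mu(a^t)c^t(a^t)\le\tilde O\big(K^{3/2}\sqrt{T(K+\log m)}\big)+C.$$
*If the corruptions do not depend on the bids or the seed, truthful bidding is a dominant strategy, whether or not the agents observe the contexts.*

### 4.2 When the adversary reacts to a deviation

The regret bound allows an adaptive adversary, whereas Definition 1 holds the realization fixed. One could ask for truthfulness when an agent also accounts for the adversary's reaction to her bid. This is incompatible with learning, even without contexts.

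**Proposition 12.** *Let $K=2$, let $\mathcal H$ consist of the two constant experts, and let $5$ divide $T$. Suppose that truthful bidding maximizes expected utility against every adversary that reacts to the displayed ads. Then $\mathrm{Reg}(T)\ge T/130$ for some values and some such adversary.*

**Conclusion.** Exact truthfulness, arbitrary experts and adversarial data are compatible with $\tilde O(\sqrt T)$ regret. Three limitations remain. Our dependence on $K$ does not match the lower bound, and without contexts it is worse than that of [15]. The forecasters solve linear programs of size $T^{O(K)}$. Finally, the payments of Lemma 1 include rare large rebates, which the slower mechanism of Theorem 3 avoids.

## A Appendix

### A.1 Proofs

**Proof for Lemma 1.** We recall the argument of [6]. Fix the realization, the rule's seed, a round, an agent, and the other agents' bids and multipliers. Let $X(u)$ indicate that she is clicked in this round when the rule receives the bid $u$ from her. Both $X$ and $\bar X(b)=\mathbb E X(\chi b)$ are nondecreasing. For $b>0$, let
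$$V(b)=\mathbb E[X(\chi b)\mid\chi<1]=(1-\delta)b^{\delta-1}\int_0^bX(u)u^{-\delta}\,du.$$
Then $(bV)'=\delta V+(1-\delta)X=\bar X$ almost everywhere, so $bV(b)=\int_0^b\bar X$.

Her expected payment is $b\bar X(b)-bV(b)$. Her expected utility is therefore $(\mu-b)\bar X(b)+\int_0^b\bar X$, and this formula also holds at $b=0$. Since $\bar X$ is nondecreasing, it is maximized at $b=\mu$. Summing over rounds and averaging gives truthfulness.

The price never exceeds the bid, so a truthful agent's utility is nonnegative. Some bid is altered with probability at most $K\delta$, and the regret is then at most $T$. ∎

**Proof for Lemma 2.** Put $p=\gamma/K$ and $\theta=\epsilon/3$, so that $\eta=\theta p/12$. The vector $\hat c^t$ has coordinates in $[0,1/p]$. Its mean, given everything before step 2, is $c^t$. In particular $|\eta Z_j(y^t,\hat c^t)|\le4\eta/p\le1/9$, so the weights stay positive.

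First we bound the total weight. Since $\theta\le1/3$, we have $(1+\theta)/(1-\theta)\le1+3\theta\le e^\epsilon$. Given $c\in[0,1]^K$, take $y=\langle c\rangle$. By (1) and the support condition, every test satisfies
$$Z_j(y,c)\le(1+\theta)\alpha e^{y(g)}-(1-\theta)\alpha'\big(e^{y(a)}-1/T\big)\le3/T.$$
Each $Z_j$ is linear in $c$. By the minimax theorem, the chosen $q$ therefore satisfies
$$\mathbb E_{y\sim q}\sum_jw_jZ_j(y,c)\le\frac3T\sum_jw_j\qquad\text{for all }c\in[0,1]^K.$$
So the final weights satisfy $\mathbb E\sum_jw_j\le n(1+3\eta/T)^T\le en$.

Next we relate weights to errors. Fix a test and condition on everything before step 2 of round $t$. Write $P=\alpha c^t(g)$, $Q=\alpha'c^t(a)$ and $\hat Z=Z_j(y^t,\hat c^t)$. The variable $\hat Z$ is a difference of two terms in $[0,4/p]$, whose means are at most $\frac43P$ and $Q$. Hence
$$\mathbb E\hat Z=P-Q+\theta(P+Q),\qquad \mathbb E\hat Z^2\le6(P+Q)/p.$$
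Using $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, we obtain
$$\mathbb E\frac1{1+\eta\hat Z}\le1-\eta(P-Q)-\eta\Big(\theta-\frac{12\eta}p\Big)(P+Q)=1-\eta(P-Q)\le e^{-\eta(P-Q)}.$$
It follows that $U_j=e^{\eta\,\mathrm{Err}_j}/w_j$ is the final value of a nonnegative supermartingale that starts at $1$. Thus $\mathbb E\sum_jU_j\le n$.

Finally, $\exp(\eta\max_j\mathrm{Err}_j)\le(\sum_jw_j)(\sum_jU_j)$. Take logarithms and apply Jensen's inequality to each factor. This gives $\eta\,\mathbb E\max_j\mathrm{Err}_j\le2\ln n+1$. ∎

**Proof for Theorem 3.** The comparisons are supported because $\beta(g)+y(g)\le\beta(a)+y(a)$. For a fixed realization and seed, the samples and forecasts do not depend on any bid. Each round is then either independent of the bids or a monotone auction with threshold prices, and its bids affect no other round. This proves truthfulness.

For the regret, use the tests with $\beta=\langle\mu\rangle$. By (1), the difference $\mu(g)c^t(g)-\mu(a)c^t(a)$ exceeds the error of the comparison by at most $\epsilon+1/T$. Sampling rounds cost at most $\epsilon T$ in expectation. Lemma 2 gives
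$$\mathrm{Reg}(T)\le2\epsilon T+1+36K\big(2\ln(mT^K)+1\big)/\epsilon^2.$$
Take $\epsilon=(K\ln(mT^K)/T)^{1/3}$. If this exceeds $1$, the claimed bound is trivial and any $\epsilon\in(0,1]$ will do. ∎

**Proof for Lemma 4.** For (a), the choice $S=\{a\}$ gives $F_\tau(d)(a)\ge d(a)$, and every $S\ni a$ has value at most $d(a)+K\tau$. For (b), the value of each set $S$ changes by at most $\|d-d'\|+K|\tau-\tau'|$.

For (c), let $S$ attain $F_\tau(d)(a)$. We have $g\notin S$, since otherwise $F_\tau(d)(g)\ge F_\tau(d)(a)$. The set $S\cup\{g\}$ gives
$$F_\tau(d)(g)\ge\min\Big\{d(g),\ \min_{i\in S}d(i)\Big\}+\tau|S|+\tau.$$
If $d(g)\ge\min_{i\in S}d(i)$, the right side is at least $F_\tau(d)(a)$, a contradiction. Hence $F_\tau(d)(g)\ge d(g)+\tau|S|+\tau$. Subtract this from $F_\tau(d)(a)\le d(a)+\tau|S|$. ∎

**Proof for Lemma 5.** The map $\pi_0$ is constant. We claim that for $k\ge1$,
$$\|\pi_k(\beta)-\pi_k(\beta')\|\le\|\pi_{k-1}(\beta)-\pi_{k-1}(\beta')\|+\frac{\|\beta-\beta'\|}{4N^2}.$$

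Suppose first that the two points share a cell of layer $k$, with forecast $y$. At both points $\pi_k=y+F_{\tau_k}(\pi_{k-1}-y)$. The claim follows from Lemma 4(b), because $D_k$ is $1$-Lipschitz.

Otherwise, the segment between the points meets the boundaries of both cubes. Then $D_k\le\|\beta-\beta'\|$ at both points. By Lemma 4(a), at both points $\pi_k-\pi_{k-1}$ lies in $[0,\|\beta-\beta'\|/(4N^2)]^K$, and the claim follows again.

Summing over at most $N^2$ layers proves the Lipschitz bound. Adding $\Delta\mathbf 1_a$ to $\beta$ thus changes each coordinate of $\pi_k$ by at most $\Delta/4$. The relative score of $a$ rises by at least $\Delta-2\cdot\Delta/4$. ∎

**Proof for Lemma 6.** We omit the argument $\beta$ and write $a=\mathrm{top}_k$. We must show two things:

- $z_k(a)-z_k(g_{k-1})\ge\epsilon_\ell$ whenever $g_k\ne g_{k-1}$;
- $z_k(a)\ge z_k(f_k)$.

For $k=0$, both follow from $\sigma_0=z_0$ and $\kappa_0=\epsilon_0$. Let $k\ge1$. We first show that for every arm $g$,
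$$\mathrm{gap}_k(g)>\mathrm{gap}_{k-1}(g)-\tau_k\quad\Longrightarrow\quad z_k(a)-z_k(g)\ge\mathrm{gap}_k(g).\tag{4}$$
Put $d=\sigma_{k-1}-z_k$, so that $F_{\tau_k}(d)=\sigma_k-z_k$. If the conclusion of (4) fails, then $F_{\tau_k}(d)(a)>F_{\tau_k}(d)(g)$. Apply Lemma 4(c) and add $z_k(a)-z_k(g)$ to both sides. This gives
$$\mathrm{gap}_k(g)\le\sigma_{k-1}(a)-\sigma_{k-1}(g)-\tau_k\le\mathrm{gap}_{k-1}(g)-\tau_k,$$
so the hypothesis of (4) fails too.

Suppose $\beta$ is deep in layer $k$. By (3), $\mathrm{gap}_{k-1}(g_{k-1})\le\epsilon_{\ell-1}<\tau_k$. So (4) applies to $g_{k-1}=f_k$ and gives $z_k(a)-z_k(g_{k-1})\ge\mathrm{gap}_k(g_{k-1})\ge0$. If the proxy changes, this gap exceeds $\kappa_k=\epsilon_\ell$. Both requirements hold.

Suppose $\beta$ is not deep in layer $k$. If the proxy changes, then
$$\mathrm{gap}_k(g_{k-1})>\kappa_k=\kappa_{k-1}\ge\mathrm{gap}_{k-1}(g_{k-1}).$$
So (4) and (3) give $z_k(a)-z_k(g_{k-1})>\kappa_k\ge\epsilon_\ell$. For the second requirement, note that $\mathrm{gap}_{k-1}(f_k)=0$. If $\tau_k>0$, then (4) applies to $f_k$. If $\tau_k=0$, then $\sigma_k=\sigma_{k-1}$ and $f_k=a$. ∎

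**Proof for Lemma 7.** First we check that the algorithm refers only to active cells. Let $\beta$ lie in an active cell of layer $k$ of level $\ell\ge1$. Then
$$\|\beta-\beta^*\|\le r_k+s_\ell\le2\cdot16^{-\ell}=W_\ell/8.\tag{5}$$
If layer $k-1$ belongs to level $\ell$, then $r_{k-1}=r_k+s_\ell$. Otherwise, either $k-1=0$ or $r_{k-1}=W_\ell$. In every case $\beta$ lies in an active cell of layer $k-1$, and by induction in an active cell of every earlier layer. So the tests, scores and proxies of an active cell are determined by the recommendations and the forecasts of active cells.

The points used in step 3 also lie in active cells of the required layers. This is clear for $\beta^*$ and for layer $0$. In the remaining cases it follows from $r_{(\ell-1)N}=W_\ell$.

Now we use induction on $t$. Suppose the active weights agree with the reference process at the start of round $t$. By induction over the layers, so do the active tests and forecasts in that round. The updates can differ only if $J^t=\ell\in\{1,\dots,L\}$, $a^t\ne I^t$, and $I=I^t$ occurs in a comparison assigned to the drawn forecast of an active cell of level $\ell$. Indeed, a comparison that does not involve $I$ has $Z_j(y^t,\hat c^t)=0$. We show that this situation is impossible.

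Let the comparison belong to layer $k$ and the good point $\beta$. Then $I$ is one of $g_{k-1}$, $\mathrm{top}_{k-1}(\beta)$ and $\mathrm{top}_k(\beta)$. By (3), its gap at $\beta$ is at most $\epsilon_{\ell-1}=W_\ell/M$ in layer $k-1$ or in layer $k$. By Lemma 4(a), each layer of level $\ell$ changes a gap by at most $2K\epsilon_{\ell-1}$. With $k_0=(\ell-1)N$, we get
$$\mathrm{gap}_{k_0}(\beta,I)\le(1+2KN)W_\ell/M\le W_\ell/16.$$
By Lemma 5, $\sigma_{k_0}$ is $\frac54$-Lipschitz. Together with (5), this gives
$$\mathrm{gap}_{k_0}(\beta^*,I)\le\frac{W_\ell}{16}+2\cdot\frac54\cdot\frac{W_\ell}8=\frac{3W_\ell}8.$$
By Lemma 5 again, the boost raises the relative score of $I$ by at least $W_\ell/2$. So $I=\mathrm{top}_{k_0}(\beta^*+W_\ell\mathbf 1_I)=a^t$, a contradiction. ∎

**Proof for Theorem 8.** The constant rule used when $\gamma_0>1/32$ is monotone. Otherwise, fix the realization, the seed and a round $t$. If $J^t=0$, the displayed arm does not depend on the bids.

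In the other cases, Lemma 7 shows that the displayed arm is $\mathrm{top}^t_k(\langle b\rangle+\xi)$, computed in the reference process. Here the layer $k$, the boost vector $\xi$ and the map $\mathrm{top}^t_k$ are the same for all bids. Raising $b(a)$ adds a nonnegative multiple of $\mathbf 1_a$ to the argument, which stays in $B$. By Lemma 5, if $a$ was the top arm, it remains so. ∎

**Proof for Lemma 9.** Run the reference process on the realization generated by the interaction. The vector $c^t$ is fixed before the coins of round $t$ are drawn, and each forecaster's tests are fixed before its own draw. By Lemma 6, Lemma 2 applies to every forecaster that has tests. Its bound is
$$\frac{36K\Lambda}{\epsilon_\ell\gamma_\ell}=\frac{36KM\Lambda}{\gamma_0}=\frac{36\gamma_0T}{N}.\tag{6}$$

Let $k^*$ be the last layer of level $\ell$ in which $\beta$ is deep. It depends only on $\beta$ and the shifts. Fix $h$ and $t$, and write $v=v^t_\beta$. We have $f_{k^*}=g_{k^*-1}$, and $f_k=\mathrm{top}_{k-1}(\beta)$ for $k^*<k\le\ell N$. Hence
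$$v(h(x^t))-v(\mathrm{top}_{\ell N}(\beta))=\sum_{k=0}^{k^*-1}\big[v(g_{k-1})-v(g_k)\big]+\sum_{k=k^*}^{\ell N}\big[v(f_k)-v(\mathrm{top}_k(\beta))\big].$$
Each term of the first sum equals the error of the proxy test for $(h,\beta)$ in layer $k$. Each term of the second sum exceeds the error of the corresponding leader test by $(1-e^{-\epsilon_\ell})v(f_k)\le3\epsilon_\ell$. The second sum has at most $N$ terms.

Sum over $t$. In each layer, bound the total error of the test used by $\max_j\mathrm{Err}_j$ for the cell containing $\beta$. This bound does not depend on $h$. There are at most $N^2$ layers, so by (6) the expectation in the lemma is at most $36N\gamma_0T+3N\epsilon_\ell T$. Finally, $3N\epsilon_\ell\le16^{-\ell}$. ∎

**Proof for Theorem 10.** By Theorem 8 and Lemma 1, it suffices to show that Algorithm 1 has regret at most $56N\gamma_0T$ when $b=\mu$. This is trivial if $\gamma_0>1/32$, so assume otherwise.

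Let $a^t(\ell,i)$ be the arm that step 3 would display in round $t$ if $(J^t,I^t)=(\ell,i)$. Let $\mathrm{Reg}(\ell,i)$ be the expression defining $\mathrm{Reg}(T)$, on the same run, with $a^t(\ell,i)$ in place of $a^t$. The pair $(J^t,I^t)$ is independent of $c^t$ and of these arms, and it has the same law in every round. Therefore
$$\mathrm{Reg}(T)=\sum_{\ell,i}\Pr[(J^1,I^1)=(\ell,i)]\;\mathrm{Reg}(\ell,i).$$

For $\ell=0$ we use $\mathrm{Reg}(0,i)\le T$. For $1\le\ell\le L+1$ we have $a^t(\ell,i)=\mathrm{top}^t_{(\ell-1)N}(\beta)$, where $\beta=\beta^*+W_\ell\mathbf 1_i$ if $\ell\le L$, and $\beta=\beta^*$ if $\ell=L+1$. Put $W_{L+1}=16^{-L}$. By (1) and the inequality $e^W-1\le2W$ on $[0,1]$,
$$0\le e^{\beta(a)}-\mu(a)\le2W_\ell+1/T\qquad\text{for all }a.$$
So passing from reported welfare at $\beta$ to true welfare adds at most $2W_\ell T+1$ to the regret.

The point $\beta$ does not depend on the shifts. By (2), the event that it is not good contributes at most $L$. Lemma 9 at level $\ell-1$ now gives
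$$\mathrm{Reg}(\ell,i)\le36N\gamma_0T+3W_\ell T+L+1.$$

We have $\gamma_\ell W_\ell=16\gamma_0$ for $1\le\ell\le L$. The maximality of $L$ gives $W_{L+1}<32\gamma_0$. Hence
$$\mathrm{Reg}(T)\le\gamma_0T+36N\gamma_0T+3(16L+32)\gamma_0T+L+1.$$
Since $N\ge8L\ge8$ and $\gamma_0T\ge1$, we have $48L\le6N$, $97\le13N$ and $L+1\le N\gamma_0T$. The total is at most $56N\gamma_0T$.

The asymptotic form follows from $N\gamma_0T=N^3\sqrt{512K^3\Lambda T}$ and $\Lambda=O(\log m+K\log T)$. ∎

**Proof for Corollary 11.** Corruption lowers the realized welfare of any fixed expert by at most $C$. So the left side is at most $\mathrm{Reg}(T)+C$. Under the stated condition, the realization is independent of the seed and unaffected by the bids. Conditioning on it and applying ex-post truthfulness proves the second claim. ∎

**Proof for Proposition 12.** Let $T=5T_0$ and $\mu(2)=1/2$. Suppose the regret is always at most $R$. We use two adversaries. Both play $c^t=(1,1)$ in the first $T_0$ rounds. Let $S$ be the number of those rounds in which agent 1 is displayed. Its law is the same under both adversaries.

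The first adversary plays $(0,0)$ afterwards. If $\mu(1)=1$, the regret is $\frac12\mathbb E[T_0-S]$, so $\Pr[S<T_0/2]\le4R/T_0$. If $\mu(1)=1/4$, the regret is $\frac14\mathbb E S$, so $\Pr[S\ge T_0/2]\le8R/T_0$.

The second adversary plays $(1,0)$ in the last $4T_0$ rounds if $S<T_0/2$, and $(0,0)$ otherwise. Let $X(b)$ be agent 1's expected number of clicks against it when she bids $b$. The first probability bound gives $X(1)\le T_0+16R$.

When $\mu(1)=1/4$, the expert that always displays agent 1 has expected welfare at least $(5T_0-32R)/4$. The mechanism's expected welfare is at most $X(1/4)/4+T_0/2$. Hence $X(1/4)\ge3T_0-36R$.

Adding the incentive constraints between the values $1$ and $1/4$ gives $X(1)\ge X(1/4)$. Therefore $52R\ge2T_0$, that is, $R\ge T/130$. ∎
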